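# JOINT NORMALITY AND SCALE INFORMATION IN THE PATH OF KERNEL AND NEAREST NEIGHBOR CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\hat\xi_{nk}$ be the $k$-nearest neighbor estimator of a conditional $p$-quantile at a fixed value of a real covariate. Under second order smoothness conditions, and for $k$ between two multiples of $n^{4/5}$, these estimators are known to follow an asymptotic linear model with Brownian errors and a scale $\sigma$. We determine how far this model describes them. The estimators at $N$ evenly spaced values of $k$ obey its Gaussian form in total variation if and only if $N=o(n^{1/5})$. At the critical order the distance has a limit given by a self-intersection local time, and it is due entirely to ties. When every $k$ is used, the residual mean square of the model converges to $4\sigma^2$, whatever $p$ may be. The best rate for estimating $\sigma$ from the whole path is $n^{-1/5}$, although the model promises $n^{-2/5}$, and an estimator that counts the distinct values on the path is locally asymptotically minimax. Corresponding results hold for the uniform kernel with varying bandwidth.

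## 1. Introduction

Consider $n$ independent copies of a pair $(X,Z)$ of real random variables, and let $\xi$ be the conditional $p$-quantile of $Z$ at $X=x_0$, where $0<p<1$. Its nearest neighbor (NN) estimator $\hat\xi_{nk}$ is the sample $p$-quantile of the responses at the $k$ design points closest to $x_0$. Bhattacharya and Gangopadhyay (1990) gave a Bahadur representation that is uniform over $k$ of order $n^{4/5}$, and deduced a Brownian limit for the path $k\mapsto\hat\xi_{nk}$. Following the treatment of conditional means by Bhattacharya and Mack (1987), they proposed to regard the estimators as observations in the linear model

$$\hat\xi_{nk}\simeq \xi+\beta\,(k/n)^2+\sigma\Delta_{nk},\qquad E\Delta_{nk}=0,\quad \operatorname{Cov}(\Delta_{nj},\Delta_{nk})=\min(j^{-1},k^{-1}).\tag{1}$$

Weak convergence justifies the best linear unbiased estimator in (1). But a linear model also has a likelihood, residuals and an estimator of $\sigma$. The Bahadur representation is silent about these, because its remainder bound $n^{-3/5}\log n$ exceeds the steps of the path, which have order $n^{-4/5}$. We ask how many of the $\hat\xi_{nk}$ can be treated as a Gaussian sample from (1), and how much the path really tells us about $\sigma$.

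The closest total variation results concern other objects. Reiss (1989) treats the joint normality of a growing number of quantiles of one sample, and Portnoy (2012) gives local approximations for regression quantiles on a grid of levels. In both, the level varies and the sample is fixed. Bugni, Canay and Kim (2026) compare the responses of the $k$ nearest neighbors with an iid sample, which in one dimension requires $k=o(n^{4/5})$. As for scale, the jackknife variance of a quantile of $k$ observations is inconsistent (Martin, 1990), and the bootstrap variance has relative error of order $k^{-1/4}$ (Hall and Martin, 1988). Self-normalization (Shao, 2010) uses a path of recursive estimators but avoids estimating the scale. We know of no earlier total variation limit or information bound for a quantile path indexed by the number of observations.

Our answers come from one feature of the path: it walks on the observed responses, one rank at a time. It thus resembles a random walk in the random scenery of Kesten and Spitzer (1979), except that the scenery grows with $k$. Returns to the same response limit joint normality (Theorem N1). The uneven gaps between responses inflate the residuals (Theorem N2). The number of responses visited carries the information about $\sigma$ (Theorem N3). Theorem K1 transfers these results to kernel estimators.

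## 2. The Main Results

Let $f(\cdot)$ be the pdf of $X$, and let $g(z|x)$ and $G(z|x)$ be the conditional pdf and cdf of $Z$. We work throughout under the conditions of [3].

1. $f=f(x_0)>0$. Near $x_0$ the derivative $f''$ exists and $f''(x)-f''(x_0)=O(|x-x_0|)$.

2. $G(\xi|x_0)=p$ and $g=g(\xi|x_0)>0$. Near $(x_0,\xi)$ the derivatives $g_z,g_x,g_{xx},G_{xx}$ exist, and $g_z(z|x)$, $g_x(z|x_0)$, $g_{xx}(z|x_0)$ are bounded. Moreover $g_{xx}(z|x)$ and $G_{xx}(z|x)$ differ from their values at $x=x_0$ by $O(|x-x_0|)$, uniformly in $z$.

Put $Y_i=|X_i-x_0|$. Denote the order statistics of the $Y_i$ by $Y_{ni}$ and the accompanying responses by $Z_{ni}$. Then $\hat\xi_k=\hat\xi_{nk}$ is the $[kp]$-th smallest of $Z_{n1},\dots,Z_{nk}$. The uniform kernel estimator is $\tilde\xi_h=\hat\xi_{K_n(h)}$, where $K_n(h)=\#\{i:Y_i\le h/2\}$. Write

$$\kappa=n^{4/5},\quad q=1-p,\quad \sigma^2=\frac{pq}{g^2},\quad \beta=-\frac{fG_{xx}(\xi|x_0)+2f'(x_0)G_x(\xi|x_0)}{24f^3g}.$$

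We take two facts from [3]. By its Lemma 3, the conditional pdf and cdf of $Z$ given $Y=y$ satisfy

$$g^*(z|y)=g+O(|z-\xi|+y^2),\qquad G^*(\xi|y)=p-12f^2g\beta y^2+O(y^3).\tag{2}$$

By its Theorem N2, with $B$ a standard Brownian motion,

$$Q_n(t)=\kappa^{1/2}(\hat\xi_{[\kappa t]}-\xi)\ \xrightarrow{\ \mathcal D\ }\ Q(t)=\beta t^2+\sigma t^{-1}B(t)\tag{3}$$

as processes on each compact subinterval of $(0,\infty)$.

Fix $0<a<b$. Let $\ell^z(ds)$ be the jointly continuous occupation density of $Q$, so that $\int F(s,Q(s))\,ds=\iint F(s,z)\,\ell^z(ds)\,dz$. Define

$$\Lambda(t,z)=\int_{t\vee a}^b\frac{\ell^z(ds)}{s},\qquad \alpha=\frac12\int_0^b\!\!\int_{\mathbb R}\Lambda(t,z)^2\,dz\,dt,$$

$$I=g\int_0^b\Big\{\max_{[t\vee a,\,b]}Q-\min_{[t\vee a,\,b]}Q\Big\}\,dt .$$

Both $\alpha$ and $I$ are almost surely finite and positive.

For integers $k_0<\dots<k_N$, let $\Gamma_n$ be the law of $(\xi+\kappa^{-1/2}Q(k_j/\kappa))_{0\le j\le N}$. This is the Gaussian law with the means and covariances of (1). A *tie* means that two of the estimators under consideration are equal.

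**Theorem N1.** *Suppose that $k_0/\kappa\to a$ and $k_N/\kappa\to b$, and that the smallest and largest of the ratios $(k_j-k_{j-1})/n^{3/5}$ have a common limit $c\in[0,\infty]$. Then the total variation distance between $\Gamma_n$ and the law of $(\hat\xi_{k_0},\dots,\hat\xi_{k_N})$, and the probability of a tie, both converge to*

$$1-E\exp\{-\alpha/(gc^2)\},$$

*which is read as $1$ for $c=0$ and as $0$ for $c=\infty$. If $0<c<\infty$, then conditionally on there being no tie, the linear interpolation of the points $(k_j/\kappa,\ \kappa^{1/2}(\hat\xi_{k_j}-\xi))$ converges weakly on $[a,b]$. The limit has density proportional to $\exp\{-\alpha/(gc^2)\}$ with respect to the law of $Q$.*

Next let $k^-/\kappa\to a$ and $k^+/\kappa\to b$, and call $\{\hat\xi_k:k^-\le k\le k^+\}$ *the path*. Fix $m\ge1$, and use all the points $k_j=k^-+jm\le k^+$, $0\le j\le N$. The errors in (1) have uncorrelated increments, and these are uncorrelated with the last error. Hence the generalized least squares residual mean square is

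$$s_{nm}^2=\frac1{N-1}\min_{\beta'}\sum_{j=1}^N\frac{k_jk_{j-1}}m\Big\{\hat\xi_{k_j}-\hat\xi_{k_{j-1}}-\beta'\,\frac{k_j^2-k_{j-1}^2}{n^2}\Big\}^2 .$$

**Theorem N2.** *For each fixed $m$, $s_{nm}^2\to\gamma_m\sigma^2$ in probability, where*

$$\gamma_m=\frac{E(S^2+|S|)}{mpq}>1 .$$

*Here $S$ is the difference of a Binomial$(m,p)$ variable and an independent variable with values in $\{[mp],[mp]+1\}$ and mean $mp$. In particular, $\gamma_1=4$ for every $p$.*

Estimating $\sigma$ is equivalent to estimating $g$. For $1\le i\le k^+$, let $z_i^-$ and $z_i^+$ be the minimum and maximum of $\hat\xi_k$ over $i\vee k^-\le k\le k^+$. Define

$$D_n=\text{number of distinct values on the path},\qquad A_n=\sum_{i=1}^{k^+}(z_i^+-z_i^-),\qquad \hat g_n=\frac{D_n}{A_n}.$$

Let $P_\theta$ refer to the data obtained by replacing $Z$ with $\xi+(Z-\xi)/(1+\theta n^{-1/5})$. This changes $g$ into $g_\theta=g(1+\theta n^{-1/5})$. Let $\mathcal N$ be standard normal and independent of $Q$.

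**Theorem N3.** *(a) The law of $\hat g_n/g_\theta$ under $P_\theta$ does not depend on $\theta$, and*

$$\big(n^{-2/5}D_n,\ \sqrt{D_n}\,(\hat g_n/g-1)\big)\xrightarrow{\ \mathcal D\ }(I,\mathcal N).$$

*Thus $n^{1/5}(\hat g_n/g-1)\xrightarrow{\mathcal D}\mathcal N/\sqrt I$.*

*(b) Let $\varphi\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For any estimators $T_n$ based on the path and on $X_1,\dots,X_n$,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le M}E_\theta\,\varphi\big(n^{1/5}(T_n/g_\theta-1)\big)\ \ge\ E\varphi(\mathcal N/\sqrt I).$$

*Equality holds for $T_n=\hat g_n$.*

**Theorem K1.** *(a) Let $h_0<\dots<h_N$ be bandwidths for which $k_j=[nfh_j]$ satisfy the hypothesis of Theorem N1. Then its assertions on the distance from $\Gamma_n$ and on the probability of a tie hold for $(\tilde\xi_{h_0},\dots,\tilde\xi_{h_N})$.*

*(b) Theorems N2 and N3 hold with $k^\pm=K_n(h^\pm)$, provided $n^{1/5}fh^-\to a$ and $n^{1/5}fh^+\to b$.*

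**Remarks.**

1. The threshold in Theorem N1 is that of a birthday problem. A typical pair of estimators coincides with probability of order $\kappa^{-1/2}$, so ties appear when $N^2$ reaches $\kappa^{1/2}$. The theorem shows that nothing else goes wrong before then. Formally,
$$\alpha=\iint_{a<s<t<b}\delta(Q(s)-Q(t))\,t^{-1}\,ds\,dt,$$
so the conditional limit is a weighted version of the self-repelling polymer measure of Edwards (1965).

2. Standard errors from a fit of (1) to the whole path are asymptotically twice too large. One factor $2$ in $\gamma_1$ comes from the rounding in $[kp]$, and the other is the second moment of an exponential spacing. No fixed thinning is a cure, and $\gamma_m-1\sim\{2/(\pi mpq)\}^{1/2}$ as $m\to\infty$. For NN means there is no such effect, since their standardized increments are the Helmert residuals of the responses.

3. In the Gaussian model, $s_{n1}$ has relative error of order $n^{-2/5}$. Theorem N3 shows that no function of the actual path achieves this. The estimator $\hat g_n$ needs no further smoothing parameter, and $D_n^{-1/2}$ is its relative standard error. The lower bound does not apply to estimators that use the raw responses.

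4. If $Z$ is independent of $X$, the theorems describe the running quantiles of an iid sequence at sample sizes of order $\kappa$.

## 3. Proof of Theorem N1: Preliminary Lemmas

Put $w=\kappa^{-1/2}\log\kappa$ and $p_i=p-3g\beta(i/n)^2$. The first lemma is used for all the theorems.

**Lemma 1.** *Let $0<a'<b'$. The data can be coupled with iid uniform $(0,1)$ variables $U_i$, independent of the design, so that with probability tending to one the following holds. For all $k\in[a'\kappa,b'\kappa]$, $\hat\xi_k$ is the $[kp]$-th smallest of*

$$Z_i^\circ=\xi+(U_i-p_i)/g,\qquad i\le k .$$

*Proof.* Given the design, the $Z_{ni}$ are independent with cdf's $G^*(\cdot|Y_{ni})$ (Bhattacharya, 1974). We have $P(Y\le y)=2fy+O(y^3)$, and the first $b'\kappa$ uniform order statistics are uniformly within $O_p(\kappa^{1/2}/n)$ of $i/n$. Therefore

$$\max_{i\le b'\kappa}\big|Y_{ni}^2-(i/2nf)^2\big|=O_p(\kappa^{-1}).$$

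By (2), uniformly over $i\le b'\kappa$ and $|z-\xi|\le w$,

$$G^*(z|Y_{ni})=p_i+g(z-\xi)+O_p(\kappa^{-3/4}),\qquad g^*(z|Y_{ni})=g+O_p(w).$$

Truncate both $Z_{ni}$ and $Z_i^\circ$ at $\xi\pm w$. The $\chi^2$ divergence between their conditional laws is $O_p(\kappa^{-3/2}+w^3)$, and its sum over $i$ tends to zero. So the truncated sequences can be coupled, given the design, to agree with probability tending to one. Truncation commutes with taking order statistics, and by (3) all the $\hat\xi_k$ lie strictly inside the window with probability tending to one. □

From now on we use the $Z_i^\circ$ as data, and (3) remains valid. After an affine change of the response we may assume that

$$\xi=0,\qquad g=1,\qquad \sigma^2=pq.$$

This change replaces $Q$ by $gQ$ and $\alpha$ by $\alpha/g$, and leaves $I$ unchanged. Call an index $i$ *inner* if $|Z_i^\circ|\le w$. Given the inner indices and their values, the other observations fall below $-w$ independently, with probabilities

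$$\pi_i=(p_i-w)/(1-2w)=p+O(w).$$

Until the end of Lemma 4, assume $0<c<\infty$. Let $t_j=k_j/\kappa$ and $m_j=k_j-k_{j-1}$, with $k_{-1}=0$. Then $N\asymp\kappa^{1/4}$ and $m_j\sim c\kappa^{3/4}$ for $j\ge1$. We call $(k_{j-1},k_j]$ block $j$, and write $\Delta v_j=v_j-v_{j-1}$, with $\Delta v_0=v_0$.

Let $\eta_j=\kappa^{-1/2}Q(t_j)$, so that $\eta$ has law $\Gamma_n$. Let $\Pi$ be a unit Poisson process on $(0,k_N]\times[-w,w]$, independent of $Q$. Among its points with first coordinate at most $k_j$, let $\eta_j'$ be the second coordinate of rank $\lceil k_j(\eta_j+w)\rceil$. If any of these ranks is unavailable, set $\eta'=0$.

**Lemma 2.** *The total variation distance between the laws of $(\hat\xi_{k_j})_j$ and $\eta'$ tends to zero. With probability tending to one,*

$$\max_j|\kappa^{1/2}\eta_j'-Q(t_j)|\le N^{-1}\log^3N.\tag{4}$$

*Proof.* Let $S_j$ count the $i\le k_j$ with $Z_i^\circ<-w$. With $\omega_j$ independent and uniform on $(0,1)$, put

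$$W_j=[k_jp]-S_j-\omega_j-k_jw .$$

With probability tending to one, each $\hat\xi_{k_j}$ is the inner value of rank $\lceil W_j+k_jw\rceil$ among those with $i\le k_j$.

Condition on the inner indices and values, and let $\iota_j$ be their number in block $j$. We may assume that $\iota_j\le m_j/2$ for all $j$. The $\Delta S_j$ are independent sums of independent indicators. Such a sum, with variance $v$, is within $Cv^{-1/2}$ in total variation of the discretized normal law with the same mean and variance ([6], Theorem 7.1). Adding a uniform variable and making a bounded shift cost a further $Cv^{-1/2}$.

Hence, at a total cost $O(N\kappa^{-3/8})=o(1)$, we may successively replace the $\Delta W_j$ by independent normal variables. Their variances are $pq\,m_j\{1+O(w+\iota_j/m_j)\}$, and their means are

$$\beta(k_j^3-k_{j-1}^3)/n^2+O(1)+\sum_{i\text{ in block }j}\pi_i\{1(i\text{ inner})-2w\}.$$

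The last sum has second moment $O(m_jw)$. The increments of $(k_j\eta_j)$ are independent normal variables with means $\beta(k_j^3-k_{j-1}^3)/n^2$ and variances $pq\,m_j$. The expected Kullback–Leibler divergence between the two normal vectors is therefore $O(Nw+N\kappa^{-3/4})=o(1)$. Thus $W$ may be replaced by $(k_j\eta_j)$, independent of the inner data.

The inner values are iid uniform on $[-w,w]$. The Binomial$(m_j,2w)$ law of $\iota_j$ is within $2w$ of the Poisson law with the same mean (Barbour and Hall, 1984). Since $Nw\to0$, the first assertion follows.

For the second, let

$$C_j(x)=\Pi\big((0,k_j]\times[-w,x]\big)-k_j(x+w).$$

The exponential maximal inequality for a Poisson process gives $\max_j\sup_x|C_j(x)|\le\kappa^{1/4}\log^2\kappa$ with probability tending to one. All the ranks are then available when $\max_j|\eta_j|\le w/2$, and $k_j|\eta_j'-\eta_j|\le1+\sup_x|C_j(x)|$. This gives (4). □

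Call $u\in\mathbb R^{N+1}$ *close* if $\max_j|u_j-Q(t_j)|\le N^{-1}\log^3N$, and write

$$\chi_j(z)=|1(z\le u_j)-1(z\le u_{j-1})| .$$

The next lemma is a version, stable under perturbation, of the approximation of local time by discrete Tanaka sums; compare Chacon, Le Jan, Perkins and Taylor (1981).

**Lemma 3.** *(a) With probability tending to one, every close $u$ satisfies*

$$\max_{j\ge1}|\Delta u_j|\le2N^{-1/2}\log N,\qquad \sup_z\sum_{j\ge1}\chi_j(z)\le CN^{1/2}\log^2N,$$

*and at most $CN^{1/2}\log^2N$ of its coordinates lie between any two consecutive ones.*

*(b) Uniformly over close $u$, $z\in\mathbb R$ and $0\le i\le N$,*

$$\sum_{j>i}t_j|\Delta u_j|\chi_j(z)=pq\,\Lambda(t_i,z)+o_p(1).$$

*Proof.* With probability tending to one, $|Q|\le\frac12\log N$ on $[t_0,t_N]$, and $Q$ oscillates by at most $N^{-1/2}\log N$ on each $[t_{j-1},t_j]$. We work on this event.

For an interval $J$ of length $1/N$, the conditional probability of $Q(t_j)\in J$ given the past at $t_i$ is at most $C\{N(j-i)\}^{-1/2}$. Its sum over $j>i$ is bounded. By Markov's inequality and the strong Markov property, the number of visits to $J$ has a geometric tail, uniformly in $N$. A union bound shows that, with probability tending to one,

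$$\text{each interval of length } r\ge1/N\text{ contains at most }CrN\log N\text{ of the }Q(t_j).\tag{5}$$

This proves (a).

For (b), let $L^z(ds)=pq\,s^{-2}\ell^z(ds)$ be the semimartingale local time of $Q$. First take $u_j=Q(t_j)$ and $z\in N^{-1}\mathbb Z$ with $|z|\le\log N$. Tanaka's formula and its elementary discrete counterpart give

$$\sum_{j>i}|u_j-z|\chi_j(z)=\tfrac12L^z((t_i,t_N])+\int_{t_i}^{t_N}\{1(Q(s)\ge z)-1(Q(s_*)\ge z)\}\,dQ(s),$$

where $s_*$ is the last grid time before $s$.

The integrand vanishes unless $|Q(s)-z|\le N^{-1/2}\log N$. Since the occupation density is bounded, this set of times has measure at most $N^{-1/3}$, for all $z$, with probability tending to one. The drift part of the integral is then negligible, and its martingale part has quadratic variation at most $CN^{-1/3}$. The exponential martingale inequality and a union bound over $z$ show that the integral is uniformly $o_p(1)$.

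The reversed process $v\mapsto Q(1/v)=\beta v^{-2}+\sigma vB(1/v)$ is a Brownian motion with smooth drift and has the same local times. Applying the same argument to it gives the same limit for $\sum_{j>i}|u_{j-1}-z|\chi_j(z)$. Adding the two sums,

$$\sum_{j>i}|\Delta u_j|\chi_j(z)=L^z((t_i,t_N])+o_p(1).\tag{6}$$

Now move $z$ by at most $1/N$ and replace $u$ by any close vector. By (5), only $O(\log^4N)$ of the $\chi_j(z)$ change. By (a), the left side of (6) changes by $O(N^{-1/2}\log^5N)$. The right side is uniformly continuous in $z$, and both sides vanish for $|z|>\log N$. So (6) holds uniformly over $z$ and close $u$. Summation by parts inserts the weights $t_j$, and $sL^z(ds)=pq\,s^{-1}\ell^z(ds)$ yields (b). □

## 4. Proof of Theorem N1: Conclusion

We now compute the density of $\eta'$ away from ties.

**Lemma 4.** *On the set of vectors with distinct coordinates, the law of $\eta'$ has a density $\rho_n$ with respect to $\Gamma_n$. Uniformly over such vectors $x$ for which $u=\kappa^{1/2}x$ is close,*

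$$\rho_n(x)=e^{-\alpha/c^2}+o_p(1).$$

*Proof.* Let $x\in(-w,w)^{N+1}$ have distinct coordinates. We have $\eta_j'=x_j$ precisely when $\Pi$ has a point at height $x_j$ with first coordinate at most $k_j$, and

$$k_j\eta_j\in k_jx_j+C_j(x_j)+(-1,0].$$

We apply the multivariate Mecke formula ([12], Theorem 4.4). It expresses the expectation of a sum over distinct Poisson points as an integral over added points, here $(\tau_l,x_l)$, $0\le l\le N$. If $\phi$ denotes the density of $(k_j\eta_j)$, the Lebesgue density of $\eta'$ at $x$ is

$$\Big(\prod_jk_j\Big)\,E'\phi\big((k_jx_j+\zeta_j)_j\big),$$

where

$$\zeta_j=C_j(x_j)+M_j-\omega_j,\qquad M_j=\#\{l:\tau_l\le k_j,\ x_l\le x_j\}.$$

The expectation $E'$ is over $\Pi$ and independent variables $\tau_l$, uniform on $(0,k_l]$, and $\omega_j$, uniform on $(0,1)$.

The density of $\Gamma_n$ is the same expression with $\zeta=0$. Put $y_j=k_jx_j-\beta k_j^3/n^2$ and $e_j=\Delta y_j/(pq\,m_j)$. Then, exactly,

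$$\rho_n(x)=E'\exp\Big\{-\sum_je_j\Delta\zeta_j-\sum_j\frac{(\Delta\zeta_j)^2}{2pq\,m_j}\Big\}.\tag{7}$$

For $\tau$ in block $i$ define

$$H(\tau,z)=e_i1(z\le x_i)+\sum_{j>i}e_j\{1(z\le x_j)-1(z\le x_{j-1})\}.$$

The linear term in (7) can then be written as

$$\sum_je_j\Delta\zeta_j=\int H\,d(\Pi-\mathrm{Leb})+\sum_lH(\tau_l,x_l)-\sum_je_j\Delta\omega_j.\tag{8}$$

Let $u=\kappa^{1/2}x$ be close. All estimates below are uniform in such $u$, and $o_p$ and $O_p$ refer to $Q$. For $j\ge1$,

$$e_j=\frac{\kappa^{1/2}}{pq\,m_j}\{t_j\Delta u_j+O_p(N^{-1}\log N)\}.$$

Lemma 3(a) gives $\max_{j\ge0}|e_j|=O_p(\kappa^{-3/8}\log\kappa)$, so the last sum in (8) is negligible. Both parts of Lemma 3 give

$$H(\tau,z)=c^{-1}\kappa^{-1/4}\{\Lambda(\tau/\kappa,\kappa^{1/2}z)+o_p(1)\}\tag{9}$$

uniformly in $(\tau,z)$.

The first term of $H$ has squared $L^2$ norm $O_p(\kappa w\cdot\kappa^{-3/4}\log^2\kappa)=o_p(1)$. The rest of $H$ vanishes outside a strip of height $O_p(\kappa^{-1/2})$. Consequently

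$$\int H^2=2\alpha/c^2+o_p(1).$$

Since $\Delta t_l\sim c\kappa^{-1/4}$, (9) also gives a Riemann sum:

$$\sum_lE'H(\tau_l,x_l)=c^{-2}\int_a^b\frac{ds}s\int_0^s\Lambda(t,Q(s))\,dt+o_p(1)=2\alpha/c^2+o_p(1).$$

For the last equality, interchange the integrals and use

$$\int_{t\vee a}^b\Lambda(t,Q(s))\,\frac{ds}{s}=\int\Lambda(t,z)^2\,dz .$$

We have $\sup|H|=O_p(\kappa^{-1/4})$, and so $N\sup H^2=o_p(1)$. The Laplace functional of $\Pi$ and the independence of the $\tau_l$ now show that, for $\lambda=1,2$,

$$E'\exp\Big\{-\lambda\sum_je_j\Delta\zeta_j\Big\}=\exp\{(\lambda^2-2\lambda)\alpha/c^2+o_p(1)\}.\tag{10}$$

It remains to discard the quadratic term in (7). The increment of $C_j(x_j)$ is centered, with variance at most

$$2wm_j+k_{j-1}|\Delta x_j|=O_p(wm_j+\kappa^{3/8}\log\kappa).$$

Also, $|\Delta M_j|$ is at most the number of $\tau_l$ in block $j$ plus the number of $x_l$ between $x_{j-1}$ and $x_j$. By Lemma 3(a), $\sum_j(\Delta M_j)^2=O_p(N^2\log^4N)$. Thus

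$$E'\sum_j\frac{(\Delta\zeta_j)^2}{m_j}=O_p\big(Nw+\kappa^{-1/8}\log\kappa+\kappa^{-1/4}\log^4\kappa\big)=o_p(1).$$

By the Cauchy–Schwarz inequality and (10) with $\lambda=2$, omitting the quadratic term changes (7) by $o_p(1)$. The case $\lambda=1$ finishes the proof. □

Lemma 4 applied to $x=\eta$ gives $\rho_n(\eta)\to e^{-\alpha/c^2}$ in probability. By (4) it also applies to $x=\eta'$ when there is no tie, and so

$$E\big[\rho_n(\eta)1\{\rho_n(\eta)>2\}\big]=P[\eta'\text{ has no tie},\ \rho_n(\eta')>2]\to0 .$$

The convergence therefore holds in $L^1$.

The probability that $\eta'$ has no tie is $E\rho_n(\eta)$. As $\Gamma_n$ gives no mass to ties, the distance from the law of $\eta'$ to $\Gamma_n$ is $1-E\min\{\rho_n(\eta),1\}$. Finally, for any bounded function $\psi$,

$$E[\psi(\eta');\text{ no tie}]=E[\psi(\eta)\rho_n(\eta)].$$

Together with Lemma 2, these three identities prove the theorem for $0<c<\infty$.

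If $c=\infty$, refine the grid to one with any prescribed constant $c'<\infty$. This cannot decrease the distance, and we let $c'\to\infty$. If $c=0$, thin the grid to one with any constant $c'>0$. This cannot increase the probability of a tie, and we let $c'\to0$. In both cases the distance is at least the probability of a tie. □

## 5. Proof of Theorem N2

We first remove the fitted term. Put $v_j=k_jk_{j-1}/m$ and $d_j=(k_j^2-k_{j-1}^2)/n^2$. Minimizing over $\beta'$ subtracts

$$\Big(\sum v_jd_j\Delta\hat\xi_{k_j}\Big)^2\Big/\sum v_jd_j^2$$

from $\sum v_j(\Delta\hat\xi_{k_j})^2$. The denominator has exact order one. The weights $v_jd_j$ are increasing and $O(\kappa^{1/2})$, so the numerator is $O_p(1)$ by (3) and summation by parts. It suffices to prove that

$$N^{-1}\sum_{j=1}^Nk_{j-1}^2(\Delta\hat\xi_{k_j})^2\to E(S^2+|S|)\quad\text{in probability.}\tag{11}$$

For each $k$, list the inner values with index at most $k$ as $x_{k,1}<x_{k,2}<\cdots$. Extend the list to all integer subscripts by independent exponential gaps of mean $1/k$. Let $\mathcal S$ be the $\sigma$-field generated by these lists and the inner indices.

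By the exponential representation of uniform spacings, the original gaps multiplied by $k$ are iid standard exponentials times a common factor $1+o(1)$. Take $J=[\kappa^{1/2}]$ and $L=[\kappa^{1/8}]$. Moment inequalities of high order and a union bound show that the following hold with probability tending to one, simultaneously for $k^-\le k\le k^+$, $|l|\le2k^+$ and $|s|\le m$:

(i) $k(x_{k,l+1}-x_{k,l})\le\log^2\kappa$.

(ii) The average of $k^2(x_{k,l'+s}-x_{k,l'})^2$ over $l\le l'<l+L$ is $s^2+|s|+o(1)$.

(iii) There are $O(\kappa w)$ inner indices, and they make up at most half of any $J-1$ consecutive blocks.

Condition on $\mathcal S$ and assume (i)–(iii). Let $\nu_j=[k_jp]-\#\{i\le k_j:Z_i^\circ<-w\}$ and

$$R_j=k_{j-1}^2\,(x_{k_{j-1},\nu_j}-x_{k_{j-1},\nu_{j-1}})^2 .$$

When the path stays in the window and block $j$ has no inner index, $R_j$ is the $j$-th term of (11). A single step of the path crosses at most one gap (see Lemma 5 below), so both $R_j$ and that term are $O(\log^4\kappa)$. By (iii) we may ignore the blocks with inner indices, and also the first $J$ blocks.

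For any remaining $j$, condition further on $\mathcal F_{j-J}$, the data up to $k_{j-J}$. Then $\nu_{j-1}$ is a constant minus a sum of independent indicators whose variance has order $J$. Its probability function is unimodal with maximum $O(\kappa^{-1/4})$. Averaging this function over consecutive runs of $L$ integers changes it by $O(\kappa^{-1/8})$ in $\ell^1$.

The increment $\Delta\nu_j$ is independent of $\nu_{j-1}$. Its law is within $O(w)$ of that of $S_j'=r_j-\mathrm{Binomial}(m,p)$, where $r_j=[k_jp]-[k_{j-1}p]$. By (i) and (ii), uniformly in $j$,

$$E(R_j\mid\mathcal S,\mathcal F_{j-J})=E(S_j'^2+|S_j'|)+o(1).$$

The differences between the $R_j$ and these conditional means are orthogonal at lags of at least $J$. Their average thus has conditional second moment $O(JN^{-1}\log^8\kappa)=o(1)$. Finally, $r_j\in\{[mp],[mp]+1\}$, and the average of the $r_j$ tends to $mp$ by telescoping. This proves (11).

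Since $ES^2\ge mpq$ and $E|S|>0$, we have $\gamma_m>1$. For $m=1$, $S$ takes each of the values $\pm1$ with probability $pq$ and is otherwise zero, so $\gamma_1=4$. □

## 6. Proof of Theorem N3

The path under $P_\theta$ is a rescaling of the path under $P_0$. Hence $\hat g_n/g_\theta$ is pivotal, and the coupling of Lemma 1 serves for all $\theta$ at once. We may take the observations to be independent of the design and equal to $(U_i-p_i)/(1+\delta)$, where $\delta=\theta\kappa^{-1/4}$.

Call an observation *visited* if its value occurs on the path. Let $\Psi$ record the value of each visited observation and, for each of the others, whether it is below $z_i^-$ or above $z_i^+$. The next lemma shows that $\Psi$ has the likelihood of a censored sample. The idea is akin to that of stopping sets for Poisson processes (Zuyev, 1999).

**Lemma 5.** *Let the first $k^+$ observations be independent, with pdf's $g_i$ and cdf's $G_i$. No observation with index at most $k+1$ lies strictly between $\hat\xi_k$ and $\hat\xi_{k+1}$. Observation $i$ is visited if and only if it lies in $[z_i^-,z_i^+]$. The path is a function of $\Psi$, and with respect to a measure not depending on the $G_i$, $\Psi$ has density*

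$$\prod_{\text{visited}}g_i(z_i)\ \prod_{\text{below}}G_i(z_i^-)\ \prod_{\text{above}}\{1-G_i(z_i^+)\},$$

*where $z_i$ is the value of observation $i$.*

*Proof.* When one observation is added, the rank of $\hat\xi_k$ increases by $0$ or $1$, and so does $[kp]$. This proves the first assertion. It follows that the path cannot pass an observation already present without visiting it, which gives the second.

Move the observations marked "below" anywhere in $[-\infty,z_i^-)$, and those marked "above" anywhere in $(z_i^+,\infty]$. No comparison between observation $i$ and $\hat\xi_k$, for $k\ge i\vee k^-$, is altered. The path is therefore unchanged, and can be computed from $\Psi$ by placing these observations at $\mp\infty$. Each fiber of $\Psi$ is thus the product of the stated half-lines. Integrating over them gives the density. □

Let $L_n(\theta)$ be the likelihood ratio of $\Psi$ under $P_\theta$ with respect to $P_0$. When the path lies in the window,

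$$\log L_n(\theta)=D_n\log(1+\delta)+\sum_{\text{below}}\log\Big(1+\frac{\delta z_i^-}{p_i+z_i^-}\Big)+\sum_{\text{above}}\log\Big(1-\frac{\delta z_i^+}{1-p_i-z_i^+}\Big).$$

The following estimates hold under $P_0$ and under each fixed $P_\theta$. By (3), $\max_i|z_i^\pm|=O_p(\kappa^{-1/2})$. Only $O_p(\kappa^{1/2})$ observations are that near zero, so $D_n=O_p(\kappa^{1/2})$. The two sums together equal

$$\frac\delta p\sum_{\text{below}}z_i^--\frac\delta q\sum_{\text{above}}z_i^++O_p(|\delta|).$$

The indicator of "below" agrees with $1(U_i\le p_i)$ except at $O_p(\kappa^{1/2})$ indices. The partial sums of $1(U_i\le p_i)-p$ are uniformly $O_p(\kappa^{1/2})$. Since $z_i^-$ is monotone in $i$, summation by parts gives

$$p^{-1}\sum_{\text{below}}z_i^-=\sum_iz_i^-+O_p(1).$$

The sum over "above" is treated in the same way. With $V_n=\kappa^{-1/4}(D_n-A_n)$ we obtain, uniformly for bounded $\theta$,

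$$\log L_n(\theta)=\theta V_n-\tfrac12\theta^2\kappa^{-1/2}D_n+o_p(1).\tag{12}$$

Since $E_0L_n(\pm1)\le1$, (12) shows that $V_n$ is tight under $P_0$. By (3), $(Q_n,\kappa^{-1/2}A_n)$ converges in law to $(Q,I)$. Hence $(Q_n,\kappa^{-1/2}D_n)$ has the same limit.

Under $P_\theta$, $V_n$ is distributed as $\kappa^{-1/4}\{D_n-A_n/(1+\delta)\}$ is under $P_0$, so it is again tight. By (12), the laws of $\Psi$ under $P_\theta$ are contiguous to those under $P_0$.

Take any subsequential limit $(Q,V)$ of $(Q_n,V_n)$ under $P_0$. Under $P_\theta$, the process $Q_n$ is only divided by $1+\delta$, so it still converges to $Q$. Le Cam's third lemma [17] gives, for bounded continuous $\psi$,

$$E\big[\psi(Q)\exp(\theta V-\tfrac12\theta^2I)\big]=E\psi(Q).$$

This holds for every $\theta$. Given $Q$, therefore, $V$ is normal with mean $0$ and variance $I$. Part (a) follows from $\hat g_n-1=\kappa^{1/4}V_n/A_n$.

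Thus (12) is a locally asymptotically mixed normal expansion in the sense of Jeganathan (1982), and (b) follows by the usual Bayes argument, which we include. The loss differs from $\varphi(\kappa^{1/4}(T_n-1)-\theta)$ by $o(1)$, uniformly for $|\theta|\le M$. Let $\mu$ be the $N(0,v)$ law, and bound the supremum of the risk from below by its $\mu$-integral over $[-M,M]$. By (12) and Fatou's lemma, the lower limit is at least

$$E\inf_{d\in\mathbb R}\int_{-M}^M\varphi(d-\theta)\exp(\theta V-\tfrac12\theta^2I)\,\mu(d\theta).$$

As $M\to\infty$, this tends to the Bayes risk of the experiment in which $I$ is observed together with an $N(\theta I,I)$ variable. The posterior law in that experiment is normal with precision $I+1/v$. By Anderson's lemma the Bayes risk is $E\varphi(\mathcal N/\sqrt{I+1/v})$. Letting $v\to\infty$ gives the bound, and (a) shows that $\hat g_n$ attains it. □

## 7. Proof of Theorem K1

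By Lemma 1, we may take the NN path to be independent of the design, and hence of the process $K_n(\cdot)$. The preceding proofs apply to every admissible deterministic sequence of indices. By passing to subsequences, they apply conditionally to design-dependent indices that satisfy the hypotheses in probability.

For (a), first let $0<c<\infty$, and put $K_j=K_n(h_j)$. The pdf of $Y$ is $2f+O(y^2)$, so $\Delta K_j$ is binomial with mean $m_j\{1+O(\kappa^{-1/2})\}+O(1)$. Therefore

$$\sum_jE\big[(\Delta K_j/m_j-1)^2+(K_j/k_j-1)^2\big]=O(N\kappa^{-3/4})\to0.\tag{13}$$

In particular, $(K_j)$ satisfies the hypothesis of Theorem N1 in probability. Let $\Gamma_n'$ be the Gaussian law associated with this grid. The conditional distance from $\Gamma_n'$ and the conditional probability of a tie both converge in probability to the stated limit.

Under either Gaussian law, the last coordinate and the successive increments are independent, and their squared means are bounded by a constant times their variances. The Kullback–Leibler divergence between $\Gamma_n'$ and $\Gamma_n$ is thus at most a constant times the sum of squared relative errors in (13), with probability tending to one. So $\Gamma_n'$ can be replaced by $\Gamma_n$.

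By convexity, the unconditional distance is at most the expected conditional distance. It is also at least the probability of a tie. These two bounds have the same limit. The cases $c=0$ and $c=\infty$ follow by thinning and refining, as in Section 4.

For (b), we have $K_n(h^-)/\kappa\to a$ and $K_n(h^+)/\kappa\to b$ in probability. Conditioning on the design gives Theorem N2 and Theorem N3(a). For the lower bound, fix $0<\epsilon<a$. With probability tending to one, the kernel path is a function of the design and of the NN path on $[(a-\epsilon)\kappa,(b+\epsilon)\kappa]$. Apply Theorem N3(b) on this larger interval and let $\epsilon\to0$, using the continuity of $I$ in $(a,b)$. □
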